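# Dimension-free resampling for causal effects after causal discovery, without faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, a confidence set for a causal effect can be formed by resampling the discovery step and taking the union of the resulting intervals. Chang, Guo and Malinsky proved that such a set covers the true effect at each fixed faithful distribution, provided that the number of resamples tends to infinity before the sample size does. We give a resampling scheme for which a bounded number of draws is enough. In linear Gaussian models with $d$ variables and $n$ observations, the union of $C^{k+1}$ ordinary $t$-intervals has uniform finite-sample coverage whenever $C^{k+1}\log(dn)\le\sqrt n$. Here $k$ counts the edges near the exposure that are hidden by exact or approximate cancellation, and $C$ does not depend on $d$, $n$ or $k$. Edges may be arbitrarily weak. Away from the exposure, the graph may be dense and the distribution unfaithful. For fixed $k$, the total length is within a constant factor of that of the interval which knows the graph. We show that every valid confidence set pays a factor exponential in $k$, and that the range of $d$ is optimal in order. A version with widened intervals holds for general distributions.

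## 1 Introduction

Estimating a causal effect by covariate adjustment requires a choice of covariates. When the causal directed acyclic graph (DAG) is unknown, this choice is often left to a discovery algorithm such as PC (Spirtes et al., 2000; Maathuis et al., 2009). An interval that treats the selected graph as correct can miss the true effect, because an edge may go undetected. This happens when the edge is weak, and also when it is strong but cancelled by other paths. Faithfulness excludes only exact cancellation and gives no uniform guarantee (Robins et al., 2003). Strong faithfulness gives one by assuming both problems away (Kalisch and Bühlmann, 2007).

Chang, Guo and Malinsky (2024), following Xie and Wang (2022) and Guo et al. (2023), run PC $M$ times with perturbed test statistics and report the union $\mathrm{CI}$ of the resulting intervals. Their Theorem 2 states that, at a fixed faithful distribution, the true effect $\beta$ satisfies
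$$
\liminf_{n\to\infty}\ \liminf_{M\to\infty}\ \mathbf P(\beta\in\mathrm{CI})\ge1-\gamma. \tag{1}
$$
The inner limit is costly. Their tuning condition allows a test threshold below one only when $M\ge(5/4)^{d(d-1)/2}$. It also sends the threshold to zero, so that a run deletes no edge with probability tending to one. If we know only that the outcome comes last, the limiting set therefore contains the intervals of all $2^{d-2}$ adjustment sets.

Several other methods account for uncertainty in the graph. Gradu et al. (2022) cover a parameter that depends on the selected graph. Strieder and Drton (2023) and Wang et al. (2023) invert tests in models where the DAG is identifiable. Three recent papers are closer to ours. Kang et al. (2026) retune perturbed PC to cover the equivalence class under weak signals. A list with that purpose cannot have bounded size, since one undetectable edge has order $d^2$ possible positions. Zhao (2026) studies the optimal interval length near a distribution with one weak edge. That paper also shows that the union over all candidate adjustment sets is uniformly valid, with a length bound proportional to their number. Jahn et al. (2026) show that, if exact cancellations form small connected sets, adjacent vertices are close in the conditional independence graph. They use this to control false discoveries, given an estimator that misses no edge of that graph.

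In this paper, we resample adjustment sets and make no attempt to recover the graph. In the Gaussian case this replaces (1) by a finite-sample, uniform guarantee that allows violations of faithfulness. Neither the number of resamples nor the inflation in length depends on the dimension. Two facts make this possible. First, a cancelled edge leaves a nearby trace in the precision matrix, and the trace is proportional to the edge even below the detection threshold. Second, an undetected parent matters only if its weight times its association with the other regression variables exceeds order $n^{-1/2}$. When variables are ranked by an estimate of this product, every parent that matters has bounded rank.

## 2 Problem setup and preliminaries

### 2.1 Causal graphs and target of inference

Let $G$ be a DAG on $V=\{1,\dots,d\}$. Except in Theorem 5, we assume
$$
X=BX+\varepsilon,\qquad \varepsilon_v\sim\mathcal N(0,\sigma_v^2)\ \text{ independently},
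$$
where $B_{vu}\ne0$ exactly when $u\to v$. We observe $n$ independent copies of $X$, with $n$ even for convenience. The exposure is $i$, its parent set is $\mathrm{Pa}_i$, and the outcome is $j\notin \mathrm{Pa}_i\cup\{i\}$. The target is the total effect $\beta=\{(I-B)^{-1}\}_{ji}$ in the true model.

For $S\subseteq V\setminus\{i,j\}$, let $\beta_S$ be the coefficient of $X_i$ in the population regression of $X_j$ on $(X_i,X_S)$, and let $\hat\beta_S$ be its least squares estimate. Then $\beta=\beta_{\mathrm{Pa}_i}$.

Write $\Sigma=\operatorname{Cov}(X)$ and $\Omega=\Sigma^{-1}$, and let $\rho_{uv\mid S}$ denote a partial correlation. The conditional independence graph $N$ joins $u\ne v$ when $\Omega_{uv}\ne0$. The regression of $X_u$ on all other variables has coefficient vector $\theta_u=(\theta_{uv})_{v\ne u}$, where $\theta_{uv}=-\Omega_{uv}/\Omega_{uu}$. We set $\theta_{uu}=1$ by convention.

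### 2.2 Masked edges

For an edge $u\to v$, expanding $\Omega$ gives the standard identity (see Loh and Bühlmann, 2014)
$$
\Omega_{uv}=-\frac{B_{vu}}{\sigma_v^2}+\sum_{c:\ u\to c\leftarrow v}\frac{B_{cu}B_{cv}}{\sigma_c^2}. \tag{2}
$$
Fix $0<\lambda\le1$. We call $u\to v$ *masked* if $u$ and $v$ have a common child and
$$
|\rho_{uv\mid V\setminus\{u,v\}}|<\lambda|B_{vu}|.
$$
The comparison of a partial correlation with an edge weight comes from the triangle-faithfulness condition of Spirtes and Zhang (2014). That condition forbids masked edges everywhere. We allow them, and count only those that can hide a parent of the exposure.

Let $F$ be the smallest set of edges with two properties. It contains every edge into $i$. Whenever it contains a masked edge $u\to v$, it also contains $u\to c$ and $v\to c$ for every common child $c$. Let $K$ consist of $i$ and the endpoints of the edges in $F$. If no edge into $i$ is masked, then $K=\{i\}\cup\mathrm{Pa}_i$.

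Fix an integer $q\ge1$ and a number $\kappa\ge1$. The class $\mathcal P_k$ consists of the models in which:

1. the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;
2. $|\mathrm{Pa}_i|\le q$, and each vertex of $K$ has at most $q$ neighbors in $N$;
3. $F$ contains at most $k$ masked edges.

There is no lower bound on any edge weight, no degree bound outside $K$, and no restriction on cancellation outside $F$. Every model of Section 2.1, faithful or not, belongs to $\mathcal P_k$ for some $q,\kappa,k$.

## 3 A resampling-based approach with a bounded number of draws

The inputs are the resampling size $M$ and levels $0<\nu<\gamma<1/2$. Apart from an optional screening step, the procedure does not use $q,\kappa,\lambda$ or $k$, and it runs in polynomial time. Put
$$
\zeta=\{\log(dn)/\sqrt n\}^{1/4},\qquad t=\zeta n^{-1/4}.
$$
Let $\hat\Sigma$, $\hat\Sigma'$ and $\hat\Sigma''$ be the second moment matrices of the whole sample, its first half and its second half. All ties are broken by a fixed rule.

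### 3.1 Step 1: Resampling and screening

On the first half, compute for each $u$ the Dantzig selector (Candès and Tao, 2007),
$$
\tilde\theta_u=\arg\min\{\|x\|_1:\ \|\hat\Sigma'_{-u,u}-\hat\Sigma'_{-u,-u}x\|_\infty\le t\}.
$$
For an integer $a\ge1$, let $\hat N_a$ join $u$ and $v$ if $v$ indexes one of the $a$ largest absolute entries of $\tilde\theta_u$ and $u$ does so for $\tilde\theta_v$. This graph has maximum degree at most $a$. Let $D_{a,\ell}(w)$ be its ball of radius $\ell$ around $w$.

On the second half, apply the bias correction of Javanmard and Montanari (2014). For $v\ne u$, let
$$
\begin{aligned}
g_{uv}&=\arg\min\{g^\top\hat\Sigma''_{-u,-u}g:\ \|\hat\Sigma''_{-u,-u}g-e_v\|_\infty\le t\},\\
\hat\theta_{uv}&=\tilde\theta_{uv}+g_{uv}^\top(\hat\Sigma''_{-u,u}-\hat\Sigma''_{-u,-u}\tilde\theta_u),
\end{aligned}
$$
where $e_v$ is a coordinate vector. Take $g_{uv}=0$ if the program is infeasible, and put $\hat\theta_{uu}=1$.

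Let $\pi(r)=1/\{r(r+1)\}$, a distribution on the positive integers.

**Algorithm 1 (one resampled adjustment set).**

1. Draw $T+1$, $a$ and $\ell$ independently from $\pi$. Start with $S=\emptyset$.
2. Repeat the following $\min\{T,d-2,\lfloor n^{1/4}\rfloor\}$ times.
   - Draw $u$ uniformly from $D_{a,\ell}(i)$.
   - Give each $w\notin S\cup\{i,j\}$ the score
   $$
   R(w)=\Big(\max_{v\in D_{a,\ell}(w)}|\hat\theta_{uv}|+n^{-1/2}\Big)\Big(\max_{z\in S\cup\{i,j\}}|\hat\Sigma_{wz}|+n^{-1/2}\Big). \tag{3}
   $$
   - Draw $r$ from $\pi$. Add to $S$ the variable with the $r$-th largest score, or the last one if fewer than $r$ remain.
3. Return $S$.

Run the algorithm $M$ times, independently given the data, to obtain $S^{[1]},\dots,S^{[M]}$.

The first factor in (3) looks for a link between the neighborhoods of $i$ and $w$. The second measures the harm of omitting $w$. Ranking covariates by a product of two associations is familiar from Schneeweiss et al. (2009), and the product form of omitted-variable bias also underlies double selection (Belloni et al., 2014). In those settings the covariates are known to precede the exposure. Here a high-ranking variable may be a mediator, so its inclusion is randomized.

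By default we keep all draws, $\mathcal M=\{1,\dots,M\}$. Further knowledge, such as a temporal order, defines a subclass $\mathcal Q\subseteq\mathcal P_k$. To *screen by $\mathcal Q$*, we keep $m$ in $\mathcal M$ exactly when some model in $\mathcal Q$ has covariance $\Sigma^*$ and effect $\beta^*$ with
$$
\|\Sigma^*-\hat\Sigma\|_{\max}\le t,\qquad|\beta^*-\hat\beta_{S^{[m]}}|\le t.
$$
The cost of this check depends on $\mathcal Q$.

### 3.2 Step 2: Aggregation

Let $\mathrm{CI}(S)$ be the usual $t$-interval for $\beta_S$ at level $1-(\gamma-\nu)$, computed from the whole sample. We report
$$
\mathrm{CI}^{\mathrm{re}}=\bigcup_{m\in\mathcal M}\mathrm{CI}(S^{[m]}).
$$
This is the aggregation rule of Chang et al. (2024). We write $|\cdot|$ for total length and $\mathrm{CI}^{\mathrm{oracle}}$ for the level $1-\gamma$ interval that adjusts for the true parents. The convex hull of a valid set cannot shrink in general, since Markov equivalent DAGs can have different effects.

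## 4 Theoretical justification

All proofs are in Appendix 1. Constants $C,C_0,\dots$ depend only on $q,\kappa,\lambda,\gamma,\nu$. The first theorem says that one of the draws has bias well below its standard error, although it may omit true parents.

**Theorem 1.** *There is a constant $C_0$ such that the following holds for all $k\ge0$, $d$, $n$ and $M$ satisfying*
$$
M\ge C_0^{k+1},\qquad C_0^{k+1}\log(dn)\le\sqrt n. \tag{4}
$$
*For every model in $\mathcal P_k$ there is a nonrandom set $S^\circ\subseteq\mathrm{Pa}_i$ with*
$$
|\beta_{S^\circ}-\beta|\le\frac{\nu}{4\kappa\sqrt n},\qquad
\mathbf P\big(S^\circ\in\{S^{[1]},\dots,S^{[M]}\}\big)\ge1-\frac\nu2.
$$

Because $S^\circ$ is nonrandom, its interval needs no correction for selection. This gives the main result.

**Theorem 2.** *Under (4), the unscreened set satisfies*
$$
\inf_{\mathcal P_k}\ \mathbf P(\beta\in\mathrm{CI}^{\mathrm{re}})\ge1-\gamma.
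$$
*For every model in $\mathcal P_k$, with probability at least $1-1/n$,*
$$
|\mathrm{CI}^{\mathrm{re}}|\le CM/\sqrt n\qquad\text{and}\qquad|\mathrm{CI}^{\mathrm{re}}|\le CM\,|\mathrm{CI}^{\mathrm{oracle}}|.
$$

In particular, our set satisfies (1) at every Gaussian model, without faithfulness, and the two limits can be taken in either order. For fixed $k$, any sequence $M_n\to\infty$ gives uniform asymptotic coverage when $\log d=o(\sqrt n)$.

For many graphs the guarantee is uniform over all cancellations. Let $\bar K$ and $\bar k$ be the set $K$ and the number of masked edges in $F$ that result from declaring every edge whose ends have a common child to be masked. Both depend only on $G$.

**Corollary 1.** *Suppose each vertex of $\bar K$ has at most $q$ neighbors in the moral graph of $G$. Then Theorem 2 holds with $k=\bar k$, uniformly over all edge weights and error variances that satisfy the eigenvalue bound.*

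Indeed, declaring more edges masked only enlarges $F$, and $N$ is a subgraph of the moral graph. For example, $\bar k=0$ if $i$ shares no child with a parent. Also $\bar k\le q$ if the outcome is the only such child and has no children itself.

Theorem 2 also tolerates hidden variables in a Gaussian DAG, provided that the parents of $i$ are observed. Order the observed variables causally and regress each on its predecessors. The resulting model has the correct equation for $X_i$, hence the correct effect $\beta_{\mathrm{Pa}_i}$. It is enough that this model lie in $\mathcal P_k$.

Screening preserves coverage and eventually removes every interval that the assumptions can rule out.

**Theorem 3.** *Let $\mathcal Q\subseteq\mathcal P_k$, and screen by $\mathcal Q$.*

*(a) The conclusions of Theorem 2 hold over $\mathcal Q$.*

*(b) Fix $d$ and a model in $\mathcal Q$ with covariance $\Sigma$. Suppose the pairs $(\Sigma^*,\beta^*)$ of the models in $\mathcal Q$ form a closed set. Let $\mathcal B$ be the set of effects of the models in $\mathcal Q$ with covariance $\Sigma$. Then $\mathrm{CI}^{\mathrm{re}}$ lies within distance $O_P(n^{-1/2})$ of $\mathcal B$, uniformly in $M$.*

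No smaller limit is possible, since a set that is valid over $\mathcal Q$ covers each point of $\mathcal B$ with probability at least $1-\gamma$.

We next show that both requirements in (4) have the right form. Call a confidence set *valid* over a class if its coverage is at least $1-\gamma$ at every member.

**Theorem 4.** *Let $q\ge4$, $\kappa\ge5$ and $\lambda\le1/250$.*

*(a) For $k\ge2$ and $d\ge2^k+2$ there is a model in $\mathcal P_0$ at which, for all $n\ge n_0(k)$, every set $\mathrm{CI}$ that is valid over $\mathcal P_k$ satisfies*
$$
\mathbf E|\mathrm{CI}|\ge\frac{(1-\gamma)^2}{16}\,\frac{2^k}{\sqrt n}.
$$
*The same holds if $\mathrm{CI}$ is instead valid over all faithful models that satisfy the eigenvalue bound, have maximum degree at most five, and have a childless outcome.*

*(b) For $d\ge3$, every set that is valid over $\mathcal P_0$ satisfies, at $\Sigma=I$,*
$$
\mathbf E|\mathrm{CI}|\ge\frac{1-2\gamma}{16}\min\Big\{1,\frac{\log(d-2)}n\Big\}.
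$$

Since $|\beta|\le\kappa$, we may intersect $\mathrm{CI}^{\mathrm{re}}$ with $[-\kappa,\kappa]$, and Theorem 2 then bounds its expected length. Where both theorems apply, the minimax expected length over $\mathcal P_k$ is therefore
$$
e^{\Theta(k)}/\sqrt n.
$$
Likewise, $e^{\Theta(k)}$ intervals of length $O(n^{-1/2})$ are necessary and sufficient. Part (b) rules out length $O(n^{-1/2})$ when $\log d/\sqrt n\to\infty$.

Taking the largest admissible $k$ in (a) shows that faithfulness cannot replace the bound on masked edges. Uniform validity under faithfulness alone costs length of order at least $d/\sqrt n$ for large $n$. This bound applies to the union over all adjustment sets, which is the limiting set in (1). It holds at a model of $\mathcal P_0$, where our set with bounded $M$ has length $O(n^{-1/2})$.

Finally, the bound on $M$ extends beyond Gaussian models. Let $X$ have density $p=\prod_vp_v(x_v\mid x_{\mathrm{Pa}_v})$ on a product space, with strictly positive factors. For two exposure levels $x_i,x_i'$, let
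$$
\beta_S=\int\{\mathbf E(X_j\mid x_i,x_S)-\mathbf E(X_j\mid x_i',x_S)\}\,dP(x_S),\qquad\beta=\beta_{\mathrm{Pa}_i}.
$$
Let $\Delta_u$ denote the change in a function when $x_u$ is replaced by another value. Taking suprema over all arguments, define
$$
s_{uv}=\sup|\Delta_u\log p_v|,\qquad\psi_{uv}=\sup|\Delta_u\Delta_v\log p|.
$$
These are the strength of the edge $u\to v$ and the largest conditional log odds ratio of the pair. Delete edges of strength zero, and let $N$ join the pairs with $\psi_{uv}>0$. Call an edge masked if its ends have a common child and $\psi_{uv}<\lambda s_{uv}$. Define $F$ and $K$ as before.

**Theorem 5.** *Assume conditions 2 and 3 of Section 2.2 and $0\le X_j\le1$. Let $\tau\ge0$, and suppose that:*

1. *an estimated graph $\hat N$ has maximum degree at most $q$ and, with probability at least $1-\nu/2$, joins all $u,v\in K$ with $\psi_{uv}>\tau$;*
2. *for each fixed $S$ with $|S|\le q$, an interval $\mathrm{CI}(S)$ covers $\beta_S$ with probability at least $1-\gamma+\nu$.*

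*Obtain each $S^{[m]}$ independently by drawing $\ell\sim\pi$ and then, uniformly, a set of at most $q$ vertices other than $i,j$ within distance $\ell$ of $i$ in $\hat N$. There is a constant $C$ such that, for $M\ge C^{k+1}$,*
$$
\mathbf P\{\operatorname{dist}(\beta,\mathrm{CI}^{\mathrm{re}})\le C^{k+1}\tau\}\ge1-\gamma.
$$
*If every edge into $i$ has strength above $C^{k+1}\tau$, then $\mathbf P(\beta\in\mathrm{CI}^{\mathrm{re}})\ge1-\gamma$, and $X_j$ need not be bounded.*

## 5 Discussion and future work

The number of resamples needed to cover a causal effect is governed by cancellation near the exposure. Choosing $M$ amounts to choosing how many cancelled edges to guard against. The data cannot make this choice for us, because the lower bound in Theorem 4(a) holds at a model with $k=0$.

Our results have three limitations. The constant $C_0$ from the proof is large, and we have not studied the procedure numerically. The upper and lower bounds are both exponential in $k$, but their bases differ. Coverage by unwidened intervals under arbitrarily weak edges is proved only for Gaussian models. Theorem 5 takes a graph estimator as given and pays for weak parents at its resolution $\tau$. It would be useful to know when this widening can be avoided.

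## Appendix 1: Proofs

The constant $C$ may change between occurrences. The symbols $A,A_1,\dots$ denote numbers between $1$ and $C^{k+1}$. None of them depends on $C_0$. Under (4), $n^{-1/8}\le\zeta\le C_0^{-(k+1)/4}$. By choosing $C_0$ last, we may therefore assume any finite number of inequalities of the forms $A\zeta\le1$, $n\ge A$ and $M\ge A$. With $\delta=\sqrt{\log(dn)/n}$, we have
$$
n^{-1/2}\le\delta=\zeta t,\qquad t^2=\zeta^2n^{-1/2}.
$$

By the eigenvalue bound, each $\Omega_{uu}$ lies in $[1/\kappa,\kappa]$, as does the conditional variance of any coordinate given some of the others. The corresponding regression vector has Euclidean norm at most $\kappa$. In particular, $|B_{vu}|$, $|\beta|$ and $\|\theta_u\|_2$ are at most $\kappa$.

### Proof of Theorem 1

We use three lemmas. The first is a quantitative counterpart of the distance bound of Jahn et al. (2026).

**Lemma 1.** *We have $|K|\le\ell_0:=(k+1)(q+1)$. Fix $\tau>0$, join $u,v\in K$ when $|\Omega_{uv}|>\tau$, and call the connected components blocks. For every $w\in\mathrm{Pa}_i$ there are $u$ in the block of $i$ and $v$ in the block of $w$, possibly equal, such that*
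$$
|B_{iw}|\le A_1(|\theta_{uv}|+\tau^2).
$$

*Proof.* By (2), every edge $u\to v$ satisfies
$$
|B_{vu}|\le\kappa|\Omega_{uv}|+\kappa^2\sum_{c:\ u\to c\leftarrow v}|B_{cu}||B_{cv}|. \tag{5}
$$
An unmasked edge satisfies $|B_{vu}|\le(\kappa/\lambda)|\Omega_{uv}|$. This follows from (5) if there is no common child, and otherwise from $|\rho_{uv\mid V\setminus\{u,v\}}|\le\kappa|\Omega_{uv}|$. So unmasked edges belong to $N$, and each vertex of $K$ meets at most $q$ of them.

A vertex $c\in K$ other than $i$ and its parents is a common child of the ends of a masked edge $u\to v$ in $F$. Either $u\to c$ is itself a masked edge of $F$, or $c$ is a neighbor of $u$ in $N$. Hence $|K|\le1+q+k+kq=\ell_0$.

List the masked edges of $F$ as $f_1,f_2,\dots$, with their heads in reverse topological order. When (5) is applied to $f_a$, the edges in the sum are distinct and belong to $F$. At most $2q$ of them are unmasked, and the rest are among $f_1,\dots,f_{a-1}$.

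Call an edge of $F$ *crossing* if its ends lie in different blocks. An unmasked crossing edge has absolute weight at most $\kappa\tau/\lambda$. Let $x_a$ be the absolute weight of $f_a$ if it is crossing, and zero otherwise. If $f_a$ is crossing, then in each product in (5) one edge is crossing and the other has absolute weight at most $\kappa$. Thus
$$
x_a\le\kappa\tau+\kappa^3\Big(\frac{2q\kappa\tau}\lambda+\sum_{b<a}x_b\Big).
$$
Induction gives $x_a\le C(1+\kappa^3)^{a-1}\tau$. So every crossing edge has absolute weight at most $A\tau$.

If $i$ and $w$ lie in the same block, take $u=v=i$ and use $|B_{iw}|\le\kappa$. Otherwise let $K'$ and $K''$ be their blocks, and let $\mu$ be the maximum of $|\Omega_{uv}|$ over $u\in K'$, $v\in K''$. An unmasked edge between these blocks has absolute weight at most $\kappa\mu/\lambda$. Let $y_a$ be the absolute weight of $f_a$ if it joins $K'$ and $K''$, and zero otherwise.

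Suppose $f_a$ joins these two blocks. For a common child in $K'\cup K''$, one of its two edges in (5) also joins them. For a common child in any other block, both edges are crossing. Therefore
$$
y_a\le\kappa\mu+\kappa^3\Big(\frac{2q\kappa\mu}\lambda+\sum_{b<a}y_b\Big)+\kappa^2\ell_0A^2\tau^2.
$$
The same induction bounds the absolute weight of every edge of $F$ between $K'$ and $K''$ by $C^{k+1}(\mu+\tau^2)$. This includes $w\to i$. Choose $u,v$ attaining $\mu$, and use $|\Omega_{uv}|\le\kappa|\theta_{uv}|$. ∎

For $S\subseteq\mathrm{Pa}_i$, put $\omega_w(S)=\max_{z\in S\cup\{i,j\}}|\Sigma_{wz}|$. Each column of $\Sigma$ has norm at most $\kappa$, so
$$
\sum_{w\in V}\omega_w(S)^2\le(q+2)\kappa^2. \tag{6}
$$

**Lemma 2.** *For every $S\subseteq\mathrm{Pa}_i$,*
$$
|\beta_S-\beta|\le C_1\sum_{w\in\mathrm{Pa}_i\setminus S}|B_{iw}|\,\omega_w(S).
$$

*Proof.* Let $U$ be the residual of $X_j-\beta X_i$ after regression on $X_S$. The error $\varepsilon_i$ has coefficient $\beta$ in $X_j$, coefficient $1$ in $X_i$, and coefficient $0$ in $X_S$. So $U$ is uncorrelated with both $\varepsilon_i$ and $X_S$, and
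$$
\beta_S-\beta=\frac{\operatorname{Cov}(X_i,U)}{\operatorname{Var}(X_i\mid X_S)}
=\frac{\sum_{w\in\mathrm{Pa}_i\setminus S}B_{iw}\operatorname{Cov}(X_w,U)}{\operatorname{Var}(X_i\mid X_S)}.
$$
Write $U=c^\top X_{S\cup\{i,j\}}$. Then $\|c\|_2^2\le\kappa\operatorname{Var}(U)\le\kappa^2(1+\beta^2)$. Hence $|\operatorname{Cov}(X_w,U)|\le\|c\|_1\omega_w(S)\le C\omega_w(S)$. The denominator is at least $1/\kappa$. ∎

The third lemma follows the standard analysis of the two estimators. We give the proof to show that sparsity is needed only at the vertices of $K$.

**Lemma 3.** *Put $\tau=16q\kappa^2t$. There are variables $Z_{uv}$ and an event $\mathcal E$ of probability at least $1-1/n$ on which:*

*(a) $\|\hat\Sigma-\Sigma\|_{\max}\le C\delta\le t$;*

*(b) $\hat N_q$ joins all distinct $u,v\in K$ with $|\Omega_{uv}|>\tau$;*

*(c) for $u\in K$ and $v\in V$, $\ \sqrt n\,|\hat\theta_{uv}-\theta_{uv}|\le|Z_{uv}|+1$ and $|Z_{uv}|\le t\sqrt n$.*

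*Moreover, $\mathbf E(Z_{uv}^2\mathbf 1_{\mathcal E}\mid\text{first half of the sample})\le4\kappa^2$.*

*Proof.* We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $U,U'$ be centered Gaussian variables with variances at most $\kappa$, and let $\delta\le1$. Then the average of $n/2$ independent copies of $UU'$ is within $C\delta$ of its mean, except with probability $2(dn)^{-6}$.

Include in $\mathcal E$ these events for all entries of $\hat\Sigma'$ and $\hat\Sigma''$. This gives (a).

Let $u\in K$ and $h=\tilde\theta_u-\theta_u$. The vector $\theta_u$ has at most $q$ nonzero entries, so $\|\theta_u\|_1\le\sqrt q\kappa$. It is feasible for the Dantzig program because $C\delta(1+\sqrt q\kappa)\le t$. Hence $\|\tilde\theta_u\|_1\le\|\theta_u\|_1$. It follows that $\|\Sigma_{-u,-u}h\|_\infty\le2t$. It also follows that at least half of $\|h\|_1$ lies on the support of $\theta_u$, so $\|h\|_1\le2\sqrt q\|h\|_2$. Consequently
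$$
\|h\|_1^2\le4q\kappa\,h^\top\Sigma_{-u,-u}h\le8q\kappa t\|h\|_1,
$$
and $\|h\|_1\le8q\kappa t$.

At most $q$ entries of $\tilde\theta_u$ therefore exceed $8q\kappa t$ in absolute value. If $|\Omega_{uv}|>\tau$, then $|\theta_{uv}|>16q\kappa t$, so entry $v$ is one of them. Exchanging $u$ and $v$ proves (b).

For $v\ne u$, consider $g^*=(\Sigma_{-u,-u})^{-1}e_v$. The variable $U=g^{*\top}X_{-u}$ has variance at most $\kappa$, and $\mathbf E(X_{-u}U)=e_v$. Let $\mathcal F_{uv}$ be the event that $g^*$ is feasible for the program defining $g_{uv}$, with objective at most $2\kappa$. By Bernstein's inequality it fails with probability at most $2d(dn)^{-6}$. Include it in $\mathcal E$.

Let $\mathbf X$ be the data matrix of the second half. The residual $\mathbf r=\mathbf X_u-\mathbf X_{-u}\theta_u$ is independent of $\mathbf X_{-u}$. Define $Z_{uv}=2n^{-1/2}g_{uv}^\top\mathbf X_{-u}^\top\mathbf r$ and $Z_{uu}=0$. Then
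$$
\hat\theta_{uv}-\theta_{uv}=n^{-1/2}Z_{uv}+(e_v-\hat\Sigma''_{-u,-u}g_{uv})^\top h.
$$
The last term is at most $8q\kappa t^2\le n^{-1/2}$ in absolute value.

Both $g_{uv}$ and $\mathcal F_{uv}$ depend only on $\mathbf X_{-u}$. Given $\mathbf X_{-u}$ and the first half, $Z_{uv}$ is centered normal, with variance at most $4\kappa^2$ on $\mathcal F_{uv}$. This proves the moment bound. It also gives $|Z_{uv}|\le C\delta\sqrt n\le t\sqrt n$ on $\mathcal F_{uv}$, except with probability $2(dn)^{-6}$. Include these events in $\mathcal E$ as well. A union bound gives $\mathbf P(\mathcal E^c)\le Cd^3(dn)^{-6}\le1/n$. ∎

We now prove the theorem.

*The target set.* Let $\epsilon=\nu/(4\kappa qC_1)$. Start from $S=\emptyset$. As long as some $w\in\mathrm{Pa}_i\setminus S$ satisfies
$$
|B_{iw}|\,\omega_w(S)>\epsilon/\sqrt n, \tag{7}
$$
add the first such $w$ to $S$. This nonrandom construction stops after at most $q$ steps, at a set $S^\circ$. Lemma 2 gives the stated bound on $|\beta_{S^\circ}-\beta|$.

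Fix one step, with current set $S$ and added parent $w$. Let $u,v$ be the nonrandom vertices given by Lemma 1, with $\tau$ as in Lemma 3. Write $D=D_{q,\ell_0}$. These balls depend only on the first half of the sample and have at most $b_0=(q+1)^{\ell_0}$ vertices. On $\mathcal E$ every block is connected in $\hat N_q$ and has at most $\ell_0$ vertices. So $u\in D(i)$ and $v\in D(w)$. Consider the scores (3) for this $S$ and $u$, with $a=q$ and $\ell=\ell_0$. Put $\eta=\nu/(24q)$.

*The score of $w$ is large.* Let $z$ attain the maximum in $\omega_w(S)$. Since $\operatorname{Var}(\hat\Sigma_{wz})\le2\kappa^2/n$, Chebyshev's inequality gives
$$
|Z_{uv}|\le C,\qquad|\hat\Sigma_{wz}-\Sigma_{wz}|\le Cn^{-1/2}
$$
on $\mathcal E$, outside an event of probability at most $2\eta$. Using $\tau^2\le n^{-1/2}$, we then have
$$
|\theta_{uv}|+\tau^2\le C(|\hat\theta_{uv}|+n^{-1/2}),\qquad
\omega_w(S)\le C(|\hat\Sigma_{wz}|+n^{-1/2}).
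$$
Lemma 1 and (7) now give $\sqrt nR(w)\ge1/A_2$.

*Few other scores are as large.* At most $(q+1)b_0$ vertices $x$ have a ball $D(x)$ that contains $u$ or a neighbor of $u$ in $N$. For every other $x$, we have $\theta_{uy}=0$ for all $y\in D(x)$. Put $\xi_x=2+\max_{y\in D(x)}|Z_{uy}|$. On $\mathcal E$, the first factor of $R(x)$ is at most $\xi_x/\sqrt n\le3t$, and the second is at most $\omega_x(S)+2t$. Thus
$$
\sqrt nR(x)\le\xi_x\,\omega_x(S)+6\zeta^2.
$$
We may assume $6\zeta^2\le1/(2A_2)$. Then $\sqrt nR(x)\ge1/A_2$ forces $\xi_x\omega_x(S)\ge1/(2A_2)$.

Conditioning on the first half gives $\mathbf E(\xi_x^2\mathbf 1_{\mathcal E})\le Cb_0$ for every $x\in V$. By (6),
$$
\mathbf E\Big[\mathbf 1_{\mathcal E}\,\#\Big\{x:\ \xi_x\omega_x(S)\ge\frac1{2A_2}\Big\}\Big]
\le4A_2^2\sum_x\omega_x(S)^2\,\mathbf E(\xi_x^2\mathbf 1_{\mathcal E})\le CA_2^2b_0.
$$
This bound does not involve $d$. By Markov's inequality, outside a further event of probability at most $\eta$, the rank of $w$ is at most an integer $A_3$.

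*Conclusion.* The rank bounds hold at all steps together, except with probability $1/n+3q\eta\le\nu/4$. For such data, Algorithm 1 returns $S^\circ$ if it draws $T=|S^\circ|$, $a=q$, $\ell=\ell_0$, and the correct $u$ and rank at each step. The conditional probability of this is at least
$$
\pi(q+1)\,\pi(q)\,\pi(\ell_0)\,\{\pi(A_3)/b_0\}^q\ge1/A_4.
$$
All $M$ draws miss $S^\circ$ with conditional probability at most $e^{-M/A_4}\le\nu/4$. ∎

### Proof of Theorem 2

Let $\mathbf X$ now be the whole data matrix, and condition on its columns in $S^\circ\cup\{i\}$. The $t$-statistic for the value $\beta$ has the law of $(Z+\mu)/W$. Here $Z$ is standard normal, $W^2$ is an independent chi-square variable divided by its degrees of freedom, and
$$
|\mu|\le\sqrt\kappa\,\|\mathbf X_i\|_2\,|\beta_{S^\circ}-\beta|.
$$
The total variation distance between $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ is at most $|\mu|$. Since $\mathbf E\|\mathbf X_i\|_2\le\sqrt{n\kappa}$, Theorem 1 gives $\mathbf E|\mu|\le\nu/4$. Hence
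$$
\mathbf P\{\beta\notin\mathrm{CI}(S^\circ)\text{, or }S^\circ\text{ is not drawn}\}
\le(\gamma-\nu)+\frac\nu4+\frac\nu2=\gamma-\frac\nu4. \tag{8}
$$
This proves the coverage bound.

Each drawn set has at most $n^{1/4}$ elements, and so does $\mathrm{Pa}_i$. On $\mathcal E$, a principal submatrix of $\hat\Sigma-\Sigma$ of order at most $n^{1/4}+2$ has operator norm at most $C\zeta^2\le1/(2\kappa)$. The sample conditional variances in each of these regressions therefore lie in $[1/(2\kappa),2\kappa]$, and there are at least $n/2$ degrees of freedom. So each interval, including the oracle interval, has length between $1/(C\sqrt n)$ and $C/\sqrt n$. ∎

### Proof of Theorem 3

(a) Regression coefficients are Lipschitz functions of a covariance matrix of order at most $q+2$ with eigenvalues in $[1/(2\kappa),2\kappa]$. On $\mathcal E$ we therefore have $|\hat\beta_{S^\circ}-\beta|\le C\delta+n^{-1/2}\le t$, as well as $\|\hat\Sigma-\Sigma\|_{\max}\le t$. So the true model certifies that $S^\circ$ passes the screen. Coverage follows from (8) and $1/n\le\nu/4$. Screening cannot increase the length.

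(b) There are finitely many sets $S$. If $\beta_S\notin\mathcal B$, then $(\Sigma,\beta_S)$ has positive distance from the closed set of pairs. Since $t\to0$, such an $S$ is discarded with probability tending to one. If $\beta_S\in\mathcal B$, then $\mathrm{CI}(S)$ lies within $O_P(n^{-1/2})$ of $\beta_S$. ∎

### Proof of Theorem 4

We use the identity $\mathbf E|\mathrm{CI}|=\int\mathbf P(x\in\mathrm{CI})\,dx$ (Pratt, 1961).

**(a)** *A family of distributions.* Take vertices $i,o,j$ and a complete binary tree of depth $h=k-1$ with root $v_0$. This uses $2^k+2$ vertices. Any others are isolated. With independent standard normal errors and $|\phi|\le1/100$, let $P_\phi$ be the law of
$$
X_i=\varepsilon_i,\qquad X_o=\phi X_i+\varepsilon_o,\qquad X_j=\tfrac14X_o+\varepsilon_j,\qquad
X_{v_0}=\tfrac{1-\phi}4X_i+\tfrac14X_o+\varepsilon_{v_0}.
$$
For every other tree vertex $v$, with tree parent $v^-$, let $X_v=r_vX_{v^-}+\varepsilon_v$. Take $r_v=1/4$ at internal vertices, and distinct values in $[1/8,1/4]$ at the leaves.

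The absolute row and column sums of the coefficient matrix are at most $0.51$, so its operator norm is too. The eigenvalues of $\Omega$ thus lie in $[0.24,2.3]\subset(1/5,5)$. The graph $N$ consists of the tree, the triangle $\{i,o,v_0\}$ and the edge $\{o,j\}$. Its degree is at most four. On its edges $|\Omega_{uv}|\ge0.05$, the smallest value being $\Omega_{io}=(1-\phi)/16-\phi$. The corresponding partial correlations exceed $1/50$ in absolute value. Since $i$ has no parents, this model lies in $\mathcal P_0$.

*Other DAGs for the same distribution.* Fix a leaf $w$, with root path $v_0,v_1,\dots,v_h=w$. Order the vertices as follows:

- first $w,i,o,v_0$;
- then the interior of the path, alternating as $v_1,v_{h-1},v_2,v_{h-2},\dots$;
- then the other tree vertices by increasing depth, and then $j$.

Give each of $i,o,v_0$ all earlier vertices as parents. Give each interior path vertex the nearest earlier path vertex on either side. Give each other tree vertex its tree parent, and give $j$ the parent $o$. In every case the parents separate the vertex from its other predecessors in $N$. So $P_\phi$ factorizes according to this DAG, whose maximum degree is at most five.

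Among $i,o,v_0,\dots,v_h$ this DAG has $2h+4$ edges, which include the $h+3$ edges of $N$. All its other edges are in $N$. Thus exactly $h+1=k$ edges lie outside $N$. Edges in $N$ are unmasked, because all weights are at most $5$ in absolute value and $5\lambda\le1/50$. After deleting edges of weight zero, we obtain a model in $\mathcal P_k$ with law $P_\phi$ and $\mathrm{Pa}_i=\{w\}$.

Since $X_{v_0}=(\varepsilon_i+\varepsilon_o)/4+\varepsilon_{v_0}$, the leaf $X_w$ has the same correlation $c_w$ with $\varepsilon_i$ and with $\varepsilon_o$, and $c_w$ does not depend on $\phi$. The effect in the new model is
$$
\beta_w(\phi)=\frac14\Big(\phi-\frac{c_w^2}{1-c_w^2}\Big).
$$
Here $c_w$ is a positive, strictly increasing function of $r_w$, and the function is the same for all leaves. So the $2^{k-1}$ values $\beta_w(0)$ are distinct.

*The length bound.* The Kullback–Leibler divergence between $P_0$ and $P_\phi$ is $17\phi^2/32$. By Pinsker's inequality, the laws of the two samples are within $\sqrt n|\phi|$ in total variation. Validity therefore implies
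$$
\mathbf P_0\{\beta_w(\phi)\in\mathrm{CI}\}\ge\frac{1-\gamma}2\qquad\text{for }|\phi|\le\frac{1-\gamma}{2\sqrt n}.
$$
For each leaf, these values of $\beta_w(\phi)$ fill an interval of length $(1-\gamma)/(4\sqrt n)$. For $n\ge n_0(k)$, all these $\phi$ are admissible and the $2^{k-1}$ intervals are disjoint. Integrating proves the bound.

*Faithful models.* For any DAG, the linear Gaussian parameters that violate faithfulness have Lebesgue measure zero (Spirtes et al., 2000, Theorem 3.2). So each model above is a limit of faithful models on the same DAG. If $\beta_w(\phi)\ne0$, rescale $X_j$ in the approximating models by factors tending to one, so that their effects equal $\beta_w(\phi)$ exactly. This preserves faithfulness, and the eigenvalue bound eventually holds. The sample laws converge in total variation, so coverage of $\beta_w(\phi)$ passes to the limit. At most one value of $\phi$ per leaf is excluded, which does not change the integral.

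**(b)** We use a mixture argument of the kind in Cai and Guo (2017). Let
$$
0<a^2\le a_0^2:=\tfrac18\min\{1,\log(d-2)/n\}.
$$
For $w\notin\{i,j\}$, let $\Sigma^{w}$ be the identity matrix with the entries at $\{w,i\}$ and $\{w,j\}$ changed to $a$. Its eigenvalues lie in $[1/2,3/2]$. Represent it by the DAG with edges $w\to i$, $w\to j$ and $i\to j$. The edge $w\to i$ has weight $a$ and partial correlation $a/\sqrt{1-a^2}$, so it is unmasked. The model lies in $\mathcal P_0$, and its effect is $-a^2/(1-a^2)$ for every $w$.

Let $L_w$ be the likelihood ratio of the sample under $\Sigma^w$ against $I$. Under $I$, given the columns $i$ and $j$, the $L_w$ are independent with mean one. The only dependence under $\Sigma^w$ is a correlation $\sqrt2a$ between $X_w$ and $(X_i+X_j)/\sqrt2$. A bivariate normal integral gives
$$
\mathbf E L_w^2=(1-2a^2)^{-n}\le e^{4na^2}\le d-2.
$$
The average of the $d-2$ ratios therefore has variance at most one. So the uniform mixture of these sample laws is within $1/2$ of the law under $I$ in total variation. Under $I$, a valid set then contains $-a^2/(1-a^2)$ with probability at least $1/2-\gamma$. These values fill an interval of length at least $a_0^2$, and the bound follows. ∎

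### Proof of Theorem 5

Let $u\to v$. As a function of $x_v$, the quantity $\Delta_u\log p_v$ is the log ratio of two probability densities. It takes both a nonnegative and a nonpositive value, so $s_{uv}\le\sup|\Delta_u\Delta_v\log p_v|$. The only factors of $p$ that involve both $x_u$ and $x_v$ are $p_v$ and those of the common children $c$. For these, $|\Delta_u\Delta_v\log p_c|\le2\min(s_{uc},s_{vc})$. Hence
$$
s_{uv}\le\psi_{uv}+2\sum_{c:\ u\to c\leftarrow v}\min(s_{uc},s_{vc}). \tag{9}
$$
In particular, unmasked edges satisfy $s_{uv}\le\psi_{uv}/\lambda$ and belong to $N$. The count in Lemma 1 again gives $|K|\le\ell_0$.

Form blocks from the pairs in $K$ with $\psi_{uv}>\tau$, and list the masked edges as in Lemma 1. Let $x_a$ be the strength of $f_a$ if it is crossing, and zero otherwise. By (9),
$$
x_a\le\tau+\frac{4q\tau}\lambda+2\sum_{b<a}x_b.
$$
So every crossing edge has strength at most $A\tau$.

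Let $S^\circ$ be the set of parents in the block of $i$. Put $W=\mathrm{Pa}_i\setminus S^\circ$ and $\Gamma=\sum_{w\in W}s_{wi}\le qA\tau$. Changing $x_W$ changes $\log p_i$ by at most $\Gamma$. Therefore
$$
\frac{p(x_W\mid x_i,x_{S^\circ})}{p(x_W\mid x_{S^\circ})}
=\frac{p(x_i\mid x_{\mathrm{Pa}_i})}{p(x_i\mid x_{S^\circ})}\ge e^{-\Gamma}.
$$
The two conditional laws of $X_W$ are thus within $\Gamma$ in total variation. Integrating $\mathbf E(X_j\mid x_i,x_{\mathrm{Pa}_i})\in[0,1]$ against them, at both exposure levels, gives $|\beta_{S^\circ}-\beta|\le2\Gamma$. If every edge into $i$ has strength above $A\tau$, then $W$ is empty and $\beta_{S^\circ}=\beta$.

With probability at least $1-\nu/2$, the set $S^\circ$ lies within distance $\ell_0$ of $i$ in $\hat N$. Each draw then returns it with probability at least $\pi(\ell_0)(q+1)^{-q\ell_0}$. For $C$ large enough and $M\ge C^{k+1}$, all draws miss it with conditional probability at most $\nu/2$. Finally, $\mathrm{CI}(S^\circ)$ misses $\beta_{S^\circ}$ with probability at most $\gamma-\nu$. The three probabilities sum to $\gamma$. ∎
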